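# Generalized ADMM with Repeated Indefinite Proximal Steps: Among I.I.D. Step Counts, Only the Geometric Law Guarantees Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized generalized alternating direction method of multipliers (ADMM) replaces a hard subproblem by one proximal gradient step. Jiang, Wu and Cai showed that the optimal lower bound of its proximal parameter $\tau$ is $(3+r)/4$, where $1+r\in(0,2)$ is the relaxation factor. We study the method that repeats this step $K$ times from a warm start, with $K$ drawn independently at each iteration from a fixed law on the positive integers. We consider convex problems that have a saddle point and whose other subproblem is solved exactly. We prove that parameters guaranteeing almost sure convergence on all such problems exist if and only if the law is geometric. Under every other law, and for arbitrarily short steps, the method diverges exponentially with probability one on some quadratic program in four variables. Under the geometric law with mean $1/p$, and for $0\le r<1$, we prove almost sure convergence, mean-square boundedness and an ergodic $O(1/t)$ rate in expectation whenever
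$$\tau\ge 1-\frac{1-r}{2(1-r)+2p(1+r)}.$$
This bound is optimal in the mean-square sense. For $-1<r<0$ we determine the optimal bound to within $1/80$.

**Keywords.** Alternating direction method of multipliers, convex programming, indefinite proximal term, inner iterations, geometric distribution, optimal range.

## 1 Introduction

We study the separable convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$
Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. For $\beta>0$, put
$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2,$$
and let $\mathcal L=\mathcal L_0$ be the Lagrangian. The following assumption is in force throughout. No rank condition is imposed on $A$ or $B$.

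**Assumption A.** The function $\mathcal L$ has a saddle point on $\mathcal X\times\mathcal Y\times\mathbb R^m$, and $\mathcal L_\beta(\cdot,y,\lambda)$ attains its minimum on $\mathcal X$ for all $y$ and $\lambda$.

The ADMM [7, 8] treats the two blocks of (1.1) in turn. Its generalized form [5], with relaxation factor $1+r$ and $r\in(-1,1)$, is
$$\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}\in\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})\mid y\in\mathcal Y\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$
The matrix $B$ often makes the $y$-subproblem hard. A standard remedy is to add the term $\frac12\|y-y^k\|^2_{D_0}$, where
$$D_0=\tau\rho I-\beta B^TB,\qquad \rho>\beta\|B^TB\|,\qquad\tau>0.\tag{1.3}$$
The subproblem then becomes a single proximal gradient step of length $1/(\tau\rho)$. For $\tau<1$ the matrix $D_0$ may be indefinite. He, Ma and Yuan [10] found that the optimal lower bound of $\tau$ is $3/4$ when $r=0$. Jiang, Wu and Cai [11] obtained the optimal bound $(3+r)/4$ for all $r\in(-1,1)$, and named the method the indefinite proximal generalized ADMM (IPG-ADMM).

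These results determine how long one step can be. To make more progress on the subproblem, it is natural to take several steps, starting from $y^k$. Since one step and exact minimization both give convergent methods, one might expect the intermediate choices to converge as well.

The available theory for these intermediate choices needs additional ingredients. Inexact versions of ADMM control the inner error by summable tolerances [5] or by tests evaluated during the computation [6, 9]. Bredies and Sun [1] allow any fixed number of suitable linear iterations when the subproblem is a linear system. Chen and Loris [2] allow any fixed number of warm-started steps in a related nested method that averages its inner iterates. The closest work is that of Liu, Xu and Yin [14]. They prove convergence with a fixed number of inner steps, provided that this number is large enough, one function is strongly convex, and coercivity and Kurdyka–Łojasiewicz conditions hold. They also report large speedups with one to three inner steps, including cases outside these hypotheses.

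In this paper the numbers of inner steps are independent copies of a random variable $K$ with values in $\{1,2,\dots\}$. The method uses no error test, no averaging and no correction step. We call $K$ *geometric with parameter* $p\in(0,1]$ if
$$\mathbb P(K=i)=p(1-p)^{i-1},\qquad i\ge1.$$
Equivalently, after each step the inner loop stops with probability $p$. The case $p=1$ is the IPG-ADMM. Our contributions are the following.

1. **Only the geometric law guarantees convergence.** If $K$ is not geometric, then for all $\beta,r,\tau,\rho$ there is a convex quadratic program with a unique saddle point on which the iterates, from a suitable starting point, grow exponentially with probability one (Theorem 6.1). This covers every bounded law other than $K\equiv1$, including every truncation of a geometric law that allows more than one step.

2. **The geometric law converges, and we find its optimal proximal parameter for $r\ge0$.** Define
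$$\tau^*(p,r)=1-\frac{1-r}{2(1-r)+2p(1+r)}.\tag{1.4}$$
For $r\in[0,1)$ and $\tau\ge\tau^*$, the sequence $(y^k,\lambda^k)$ converges almost surely and is bounded in mean square (Theorem 4.1). For $r\in(-1,0)$ the same holds above an explicit bound smaller than $\tau^*+1/80$. For every $r$, mean-square boundedness can fail when $\tau<\tau^*$ (Theorem 5.1). The bound (1.4) equals $(3+r)/4$ at $p=1$ and decreases to $1/2$ as $p\to0$.

3. **The extra steps improve the complexity bound.** In the same parameter range, the ergodic rate is $O(1/t)$ in expectation. When $\tau\ge1$, the bound has the usual form for the proximal generalized ADMM, with $D_0$ replaced by $pD_0$ (Theorem 4.2).

Geometric loop lengths are an established device in variance reduction [13], and random skipping of a proximal step underlies ProxSkip [16] and RandProx [4]. For $\tau\ge1$, our almost sure convergence statement can also be deduced from the random sweeping theory of Combettes and Pesquet [3], once the method is written as in Section 3.1. These works do not address the indefinite range or the necessity of the geometric law.

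Section 2 collects preliminaries. Section 3 states the method and constructs a Lyapunov function, and Section 4 proves convergence and the rate. Section 5 treats the optimality of $\tau$, and Section 6 the necessity of the geometric law. Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic properties and definitions

We write $\|y\|_M^2=y^TMy$ for every symmetric matrix $M$, definite or not, and $t_\pm=\max\{\pm t,0\}$. We use standard facts on martingales, together with the following result.

**Lemma 2.1** ([17]). *Let $X_j,Y_j\ge0$ be adapted to a filtration $(\mathcal F_j)$. If $\mathbb E[X_{j+1}\mid\mathcal F_j]\le X_j+Y_j$ and $\sum_jY_j<\infty$ almost surely, then $X_j$ converges almost surely to a finite limit.*

The next inequality is cyclic monotonicity for three points.

**Lemma 2.2.** *Let $s_i$ be a subgradient of a convex function at $y_i$ for $i=0,1,2$. Then*
$$-(y_2-y_1)^T(s_1-s_0)\le (y_1-y_0)^T(s_1-s_0)+(y_2-y_1)^T(s_2-s_1).$$

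*Proof.* Adding three subgradient inequalities gives $s_0^T(y_2-y_0)+s_2^T(y_1-y_2)+s_1^T(y_0-y_1)\le0$, which is the assertion. $\square$

### 2.2 Variational inequality characterization of (1.1)

A point $w^*=(x^*,y^*,\lambda^*)\in\mathcal X\times\mathcal Y\times\mathbb R^m$ is a saddle point of $\mathcal L$ exactly when
$$\begin{cases}
\theta_1(x)-\theta_1(x^*)-(x-x^*)^TA^T\lambda^*\ge0,&\forall x\in\mathcal X,\\
\theta_2(y)-\theta_2(y^*)-(y-y^*)^TB^T\lambda^*\ge0,&\forall y\in\mathcal Y,\\
Ax^*+By^*=b.
\end{cases}\tag{2.1}$$
We write $v=(y,\lambda)$ and denote by $\mathcal V^*$ the set of the pairs $(y^*,\lambda^*)$ that occur in saddle points.

Two changes of variables simplify the analysis, and both commute with the iterations in this paper. First, replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$ makes $\beta=1$ and preserves $D_0$. Second, we may move any given saddle point to the origin and take the left-hand sides of the inequalities in (2.1) as the new objective functions. This changes $\mathcal L_\beta$ only by a constant. We may thus assume in proofs that
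$$\beta=1,\quad b=0,\quad w^*=0,\quad \theta_1\ge\theta_1(0)=0\text{ on }\mathcal X,\quad\theta_2\ge\theta_2(0)=0\text{ on }\mathcal Y.\tag{2.2}$$
The normalized objective equals $\mathcal L(x,y,\lambda^*)-\mathcal L(w^*)$ in the original variables.

Under (2.2), for each $\ell\in\mathbb R^m$ let $x(\ell)$ minimize $\theta_1(x)+\frac12\|Ax+\ell\|^2$ on $\mathcal X$, and put
$$n(\ell)=-Ax(\ell),\qquad\varphi(\ell)=\max_{x\in\mathcal X}\{-\ell^TAx-\tfrac12\|Ax\|^2-\theta_1(x)\}.$$

**Lemma 2.3.** *The function $\varphi$ is convex, $n(\ell)\in\partial\varphi(\ell)$, and $0\le\varphi(\ell)\le\frac12\|\ell\|^2$. Moreover,*
$$\theta_1(x(\ell))\le n(\ell)^T(\ell-n(\ell)),\qquad\|n(\ell)-n(\ell')\|^2\le(n(\ell)-n(\ell'))^T(\ell-\ell').\tag{2.3}$$

*Proof.* The function $\varphi$ is a maximum of affine functions, attained at $x(\ell)$, and its bounds follow from (2.2). The optimality condition of $x(\ell)$ is
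$$\theta_1(x)-\theta_1(x(\ell))+(Ax+n(\ell))^T(\ell-n(\ell))\ge0,\qquad\forall x\in\mathcal X.$$
Taking $x=0$ gives the first inequality in (2.3). For the second, take $x=x(\ell')$, exchange $\ell$ and $\ell'$, and add. $\square$

## 3 Generalized ADMM with repeated indefinite proximal steps

Let $K_0,K_1,\dots$ be independent copies of $K$, and let $D_0$ be given by (1.3). From a deterministic point $(y^0,\lambda^0)$, the repeated IPG-ADMM (RIPG-ADMM) computes
$$\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\qquad y^{k,0}=y^k,\\
y^{k,i}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^{k,i-1}\|_{D_0}^2\mid y\in\mathcal Y\},\quad i=1,\dots,K_k,\\
y^{k+1}=y^{k,K_k},\qquad\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{3.1}$$
Ties in the $x$-subproblem are broken by a fixed rule. Each inner step is a proximal gradient step of length $1/(\tau\rho)$.

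In Sections 3–5, $K$ is geometric with parameter $p$. We abbreviate
$$\alpha=1+r,\qquad\omega=1-r,\qquad a=p\alpha,\qquad q^*=1-\tau^*=\frac{\omega}{2(\omega+a)}.$$
Since $\alpha+\omega=2$,
$$1/q^*=2+a+a\alpha/\omega.\tag{3.2}$$
Our sufficient bound for $\tau$ is $\bar\tau=1-\bar q$, where
$$\frac1{\bar q}=\begin{cases}1/q^*,&0\le r<1,\\[2pt] 1/q^*+a\big(\sqrt{2/(\omega+a)}-1\big),&-1<r<0.\end{cases}\tag{3.3}$$
Since $\omega+a\le2$, we have $\bar\tau\ge\tau^*$, with equality if $r\ge0$ or $p=1$. For $r<0$, put $\chi=a/\omega$. Using $\sqrt t-1\le(t-1)/2$ and $\omega>1$, we obtain
$$\bar\tau-\tau^*\le (q^*)^2a\,\frac{2-\omega-a}{2(\omega+a)}\le\frac{\chi(1-\chi)}{8(1+\chi)^3}<\frac1{80}.\tag{3.4}$$
The last inequality follows by evaluating the function of $\chi\ge0$ at its maximizer $2-\sqrt3$.

### 3.1 A single-loop interpretation

Assume (2.2) for the rest of this section. Let $N_k=K_0+\dots+K_{k-1}$, with $N_0=0$. Put $\xi_j=1$ if $j\in\{N_0,N_1,\dots\}$ and $\xi_j=0$ otherwise. Because $K$ is geometric, $\xi_1,\xi_2,\dots$ are independent and $\mathbb P(\xi_j=1)=p$.

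Starting from $y_0=y^0$ and $z_0=-\lambda^0-By^0$, define
$$\begin{cases}
x_j=x(z_j+2By_j),\qquad u_j=Ax_j+By_j,\\
z_{j+1}=z_j+\alpha\xi_ju_j,\\
y_{j+1}=\arg\min\{\theta_2(y)+\frac12\|z_{j+1}+By\|^2+\frac12\|y-y_j\|^2_{D_0}\mid y\in\mathcal Y\}.
\end{cases}\tag{3.5}$$
Subscripts count inner steps and superscripts count outer iterations. When $\xi_j=0$, the point $x_j$ is used only in the analysis.

**Lemma 3.1.** *For $j=N_k$ we have $y^k=y_j$, $\lambda^k=-z_j-By_j$ and $x^{k+1}=x_j$.*

*Proof.* Suppose the first two identities hold for $k$. Completing the square in the $x$-subproblem gives the third. Up to a constant, $\mathcal L_1(x^{k+1},y,\lambda^{k+\frac12})$ equals $\theta_2(y)+\frac12\|z+By\|^2$, where
$$z=Ax^{k+1}-\lambda^{k+\frac12}=z_j+(1+r)u_j.$$
Hence the next $K_k$ steps of (3.5) are the inner loop of (3.1). Finally, $\lambda^{k+1}=-z-By^{k+1}$. $\square$

Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_{j-1})$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$ for $j\ge1$. The variables $x_j,y_j,z_j,u_j$ are $\mathcal F_j$-measurable and take finitely many values.

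### 3.2 Basic properties

For $j\ge1$, put
$$d_j=y_j-y_{j-1},\qquad\Delta_j=Bd_j,\qquad s_j=-B^T(z_j+By_j)-D_0d_j.$$
By (3.5), $s_j$ is a subgradient at $y_j$ of the sum of $\theta_2$ and the indicator function of $\mathcal Y$. Together with (2.2) and (2.3), this gives
$$0\le\theta_1(x_j)\le(By_j)^T(z_j+By_j)-u_j^Tz_j-\|u_j\|^2,\qquad0\le\theta_2(y_j)\le s_j^Ty_j.\tag{3.6}$$
The inequalities for $\theta_1$ also hold for $j=0$. Define
$$U_j=\tfrac1a\|z_j\|^2+\|y_{j-1}\|^2_{D_0},\qquad W_j=\tfrac1a\|z_j\|^2+2(By_j)^T(z_j+By_j)+\|y_j\|_{D_0}^2.$$

**Lemma 3.2.** *For every $\tau>0$ and $j\ge1$,*
$$\mathbb E_jU_{j+1}\le W_j-\omega\|u_j\|^2-2\theta_1(x_j),\qquad W_j\le U_j-\|d_j\|_{D_0}^2-2\theta_2(y_j).\tag{3.7}$$

*Proof.* We have $\frac1a\mathbb E_j\|z_{j+1}\|^2=\frac1a\|z_j\|^2+2u_j^Tz_j+\alpha\|u_j\|^2$, so the first assertion follows from the bound on $\theta_1$ in (3.6). The second follows from the bound on $\theta_2$ and the identity $2d_j^TD_0y_j=\|y_j\|_{D_0}^2-\|y_{j-1}\|_{D_0}^2+\|d_j\|_{D_0}^2$. $\square$

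For the rest of this section let $\bar\tau<\tau<1$, and write
$$q=1-\tau\in(0,\bar q),\qquad D_0=P-qB^TB,\qquad P=\tau(\rho I-B^TB)\succ0.$$
By (3.2), $1-2q-qa>0$. We also have $2q<\omega/(\omega+a)\le2-a$. Indeed, the middle term is at most $1\le2-a$ if $a\le1$, and at most $\omega\le2-a$ if $a>1$. Therefore
$$W_j-q\|By_j\|^2=\tfrac1a\|z_j+aBy_j\|^2+(2-a-2q)\|By_j\|^2+\|y_j\|_P^2\tag{3.8}$$
is a positive definite quadratic form in $(y_j,z_j)$, and so is $W_j$. Lemma 3.2 yields
$$W_j\le U_j+q\|\Delta_j\|^2,\tag{3.9}$$
$$\mathbb E_jU_{j+1}\le U_j-2\theta_1(x_j)-2\theta_2(y_j)-\omega\|u_j\|^2-\|d_j\|_P^2+q\|\Delta_j\|^2.\tag{3.10}$$

It remains to absorb the last term of (3.10). Put $g_j=q\Delta_j-z_j-By_j$, so that $B^Tg_j=s_j+Pd_j$. For $j\ge2$, put
$$\gamma_j=g_j-g_{j-1},\quad\delta_j=d_j-d_{j-1},\quad\mu_j=d_j^T(s_j-s_{j-1})\ge0,\quad S_j=\|\tau\Delta_j+\gamma_j\|^2.$$
Then
$$B^T\gamma_j=s_j-s_{j-1}+P\delta_j,\qquad\Delta_j^T\gamma_j=\mu_j+d_j^TP\delta_j,\tag{3.11}$$
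$$S_j=\tau^2\|\Delta_j\|^2+2\tau\mu_j+\|\gamma_j\|^2+\tau\big(\|d_j\|_P^2-\|d_{j-1}\|_P^2+\|\delta_j\|_P^2\big).\tag{3.12}$$
The update of $z$ in (3.5) is equivalent to
$$\tau\Delta_{j+1}+\gamma_{j+1}=-q\Delta_j-\alpha\xi_ju_j.\tag{3.13}$$
Consequently,
$$\mathbb E_jS_{j+1}=q^2\|\Delta_j\|^2+2qa\,u_j^T\Delta_j+a\alpha\|u_j\|^2.\tag{3.14}$$
We estimate the crossing term $u_j^T\Delta_j$ in two ways. The first is elementary.

**Lemma 3.3.** *Let $\widehat T_j=S_j+\tau\|d_{j-1}\|_P^2$. For $j\ge2$ and $\eta>0$, we have $\widehat T_j\ge\tau^2\|\Delta_j\|^2$ and*
$$\mathbb E_j\widehat T_{j+1}\le\widehat T_j-(1-2q-qa\eta)\|\Delta_j\|^2+(a\alpha+qa/\eta)\|u_j\|^2.$$

*Proof.* By (3.12), $\widehat T_j\ge\tau^2\|\Delta_j\|^2+\tau\|d_j\|^2_P$. Combine this with (3.14), the identity $\tau^2-q^2=1-2q$, and $2u_j^T\Delta_j\le\eta\|\Delta_j\|^2+\|u_j\|^2/\eta$. $\square$

For $p<1$ this estimate does not reach $\tau^*$. The second estimate uses the convexity of $\varphi$ at the auxiliary points $\ell_j=By_j-g_j$. It weights convexity inequalities between several iterates, in the spirit of Zames and Falb [18]. Define
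$$\Psi_j=\tfrac12\|By_j\|^2-g_j^TBy_j+\theta_2(y_j)-\varphi(\ell_j).$$

**Lemma 3.4.** *For $j\ge2$,*
$$u_j^T\Delta_j\le u_j^T\gamma_j+\Psi_j-\Psi_{j-1}+\tfrac12\|\Delta_j\|^2+d_j^TPd_{j-1}+\tfrac q4\|\gamma_j\|^2,\tag{3.15}$$
$$a\,u_j^T\gamma_j\le-q\Delta_j^T\gamma_j+\mathbb E_j\Big[\tfrac12\|\gamma_j\|^2+\tfrac12\|\gamma_{j+1}\|^2+\tau(\mu_j+\mu_{j+1})-\tau d_{j+1}^TP\delta_j\Big].\tag{3.16}$$

*Proof.* Note that $z_j+2By_j=\ell_j+q\Delta_j$ and $\ell_j-\ell_{j-1}=\Delta_j-\gamma_j$. Let $\bar n=n(\ell_j+q\Delta_j)=By_j-u_j$ and $f=\bar n-n(\ell_j)$. By (2.3), $qf^T\Delta_j\ge\|f\|^2$. Since $n(\ell_j)\in\partial\varphi(\ell_j)$,
$$\bar n^T(\Delta_j-\gamma_j)\ge\varphi(\ell_j)-\varphi(\ell_{j-1})+\tfrac1q\|f\|^2-f^T\gamma_j\ge\varphi(\ell_j)-\varphi(\ell_{j-1})-\tfrac q4\|\gamma_j\|^2.\tag{3.17}$$
On the other hand,
$$\begin{aligned}
(By_j)^T(\Delta_j-\gamma_j)={}&\big(\tfrac12\|By_j\|^2-g_j^TBy_j\big)-\big(\tfrac12\|By_{j-1}\|^2-g_{j-1}^TBy_{j-1}\big)\\
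&+\tfrac12\|\Delta_j\|^2+\Delta_j^Tg_{j-1},
\end{aligned}$$
where
$$\Delta_j^Tg_{j-1}=d_j^T(s_{j-1}+Pd_{j-1})\le\theta_2(y_j)-\theta_2(y_{j-1})+d_j^TPd_{j-1}.$$
Subtracting (3.17) proves (3.15).

By (3.13), $au_j=-q\Delta_j-\mathbb E_j[\tau\Delta_{j+1}+\gamma_{j+1}]$. By (3.11) and Lemma 2.2,
$$-\Delta_{j+1}^T\gamma_j\le\mu_j+\mu_{j+1}-d_{j+1}^TP\delta_j.$$
Together with $-\gamma_{j+1}^T\gamma_j\le\frac12\|\gamma_j\|^2+\frac12\|\gamma_{j+1}\|^2$, this proves (3.16). $\square$

**Lemma 3.5.** *For $j\ge2$, let*
$$T_j=\tau^2\big(\|\Delta_j\|^2+2\mu_j+\|\delta_j\|_P^2\big)+\tau\big(\|\gamma_j\|^2+\|d_j\|_P^2\big)+q(1+a)\|d_{j-1}\|_P^2-2qa\Psi_{j-1}.\tag{3.18}$$
*Then*
$$\mathbb E_jT_{j+1}\le T_j-(1-2q-qa)\big(\|\Delta_j\|^2+\|\gamma_j\|^2\big)-\tfrac12\|\delta_j\|_P^2+a\alpha\|u_j\|^2+2qa\|d_j\|_P^2.$$

*Proof.* Put $S_j'=S_j-q\|\gamma_j\|^2-2q\tau\mu_j$. By (3.12),
$$T_j=S_j'-q\tau\|\delta_j\|_P^2+(1+qa)\|d_{j-1}\|_P^2-2qa\Psi_{j-1}.\tag{3.19}$$
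By (3.14),
$$\mathbb E_jS_{j+1}-S_j=-(1-2q)\|\Delta_j\|^2-2\tau\Delta_j^T\gamma_j-\|\gamma_j\|^2+2qa\,u_j^T\Delta_j+a\alpha\|u_j\|^2.$$
We insert (3.15), then (3.16), and then (3.11). The result is
$$\begin{aligned}
\mathbb E_jS'_{j+1}-S'_j\le{}&-(1-2q-qa)\|\Delta_j\|^2-\big(1-2q-\tfrac12q^2a\big)\|\gamma_j\|^2-2\big(\tau(1-2q)+q^2\big)\mu_j\\
&+a\alpha\|u_j\|^2+2qa(\Psi_j-\Psi_{j-1})+\mathbb E_j\Pi_j,
\end{aligned}$$
where
$$\Pi_j=-2(\tau+q^2)d_j^TP\delta_j+2qa\,d_j^TPd_{j-1}-2q\tau\,d_{j+1}^TP\delta_j.$$
Since $d_{j+1}=d_j+\delta_{j+1}$ and $\tau+q^2+q\tau=1$,
$$\begin{aligned}
\Pi_j&=-2d_j^TP\delta_j+2qa\,d_j^TPd_{j-1}-2q\tau\,\delta_{j+1}^TP\delta_j\\
&\le2qa\|d_j\|_P^2-(1+qa)\big(\|d_j\|_P^2-\|d_{j-1}\|_P^2+\|\delta_j\|_P^2\big)+q\tau\big(\|\delta_j\|_P^2+\|\delta_{j+1}\|_P^2\big).
\end{aligned}$$
Now use (3.19). The resulting coefficient of $\|\delta_j\|_P^2$ is $-(1+qa-2q\tau)\le-\frac12$. The coefficient of $\mu_j$ is negative, and $\frac12q^2a\le qa$. The assertion follows. $\square$

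We can now assemble a Lyapunov function. Its positivity is not evident, because $U_j$ and $T_j$ both contain negative terms. We prove it by continuation in $p$, in analogy with the homotopy argument of Megretski and Rantzer [15].

**Theorem 3.6.** *Let $\bar\tau<\tau<1$. There are a constant $c>0$ and $\mathcal F_j$-measurable variables $V_j$, $j\ge2$, such that*
$$V_j\ge c\big(\|y_j\|^2+\|z_j\|^2\big),\tag{3.20}$$
$$\mathbb E_jV_{j+1}\le V_j-2\theta_1(x_j)-2\theta_2(y_j)-c\big(\|u_j\|^2+\|d_j\|^2\big).\tag{3.21}$$

*Proof.* **The case $r<0$.** Take $\eta=\sqrt{q/\omega}$. Since $q<q^*$, we have $2\eta<\sqrt{2/(\omega+a)}$. Thus (3.2) and (3.3) give $1/q>2+a\alpha/\omega+2a\eta$, which is equivalent to
$$\omega(1-2q-qa\eta)>q(a\alpha+qa/\eta).$$
Choose $\kappa>0$ with $\kappa(1-2q-qa\eta)>q$ and $\kappa(a\alpha+qa/\eta)<\omega$, and set $V_j=U_j+\kappa\widehat T_j$. Then (3.21) follows from (3.10) and Lemma 3.3. Moreover, $\kappa\tau^2>q$, so $V_j\ge W_j$ by (3.9). This gives (3.20).

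**The case $r\ge0$.** By (3.2) and $q<q^*$, there is $\kappa>0$ with
$$\kappa(1-2q-qa)>q,\qquad\kappa a\alpha<\omega.\tag{3.22}$$
Since $\omega\le\alpha$, we have $\kappa a<1$ and hence $2\kappa qa<1$. Set
$$V_j=U_j+\kappa T_j,\qquad\mathcal R_j=\|d_j\|^2+\|\delta_j\|^2+\|\gamma_j\|^2,\qquad\mathcal N_j=\|y_j\|^2+\|z_j\|^2+\mathcal R_j.$$
By (3.10) and Lemma 3.5, there is $c_0>0$ with
$$\mathbb E_jV_{j+1}\le V_j-2\theta_1(x_j)-2\theta_2(y_j)-c_0\big(\|u_j\|^2+\mathcal R_j\big).\tag{3.23}$$
This proves (3.21).

To prove (3.20), observe that the iterates are functions of the binary word $(\xi_1,\dots,\xi_{j-1})$, and that these functions do not involve $p$. For $a'\in(0,a]$, let $V_j(a')$ be obtained by replacing $a$ by $a'$ in $U_j$ and $T_j$, with $\kappa$ unchanged. We regard it as a function on all binary words of positive length. The inequalities (3.22) and $2\kappa qa<1$ only improve when $a$ decreases. Hence (3.23) holds for $V_j(a')$ at every word, with $c_0$ independent of $a'$, when $\mathbb E_j$ gives weight $a'/\alpha$ to $\xi_j=1$.

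Below, $U_j$ and $W_j$ keep the original value $a$. The constants $c_i$ and $C$ are positive and do not depend on $j$, on the word or on $a'$. The vectors $y_{j-1},d_{j-1},g_{j-1},s_{j-1},\ell_{j-1}$ are linear functions of $(y_j,z_j,d_j,\delta_j,\gamma_j)$. Therefore (3.6) and Lemma 2.3 give
$$|\Psi_{j-1}|\le C\mathcal N_j,\qquad\Psi_{j-1}\le\tfrac12\|By_{j-1}\|^2-d_{j-1}^TPy_{j-1}.\tag{3.24}$$

*Step 1: small $a'$.* From (3.9), (3.18), (3.24) and $\kappa\tau^2>q$, we get
$$V_j(a')\ge W_j+c_1\mathcal R_j-Ca'\mathcal N_j\ge(c_2-Ca')\mathcal N_j.$$
So there is $a_0\in(0,a]$ such that $V_j(a_0)\ge0$ at every word.

*Step 2: nonnegativity implies a uniform lower bound.* We discard the nonnegative terms in (3.18), use (3.24) and $\kappa a'<1$, and subtract $2s_j^Ty_j\ge0$. This gives
$$\begin{aligned}
V_j(a')&\ge U_j-q\|By_{j-1}\|^2-2s_j^Ty_j-C\sqrt{\mathcal R_j\mathcal N_j}\\
&\ge W_j-q\|By_j\|^2-C\sqrt{\mathcal R_j\mathcal N_j}\ \ge\ c_3\mathcal N_j-C\mathcal R_j,
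\end{aligned}$$
where $C$ may increase from one inequality to the next and the last step uses (3.8). Suppose that $V_j(a')\ge0$ at every word. Then (3.23) also gives $V_j(a')\ge c_0\mathcal R_j$. A convex combination of the two bounds yields $V_j(a')\ge c_4\mathcal N_j$ at every word.

*Step 3: continuation.* For $a',a''\in[a_0,a]$, (3.24) gives
$$|V_j(a'')-V_j(a')|\le(a_0^{-2}+C)\,|a''-a'|\,\mathcal N_j.$$
By Step 2, nonnegativity at $a'$ therefore implies nonnegativity at all $a''\in[a_0,a]$ within a fixed distance of $a'$. Finitely many such moves lead from $a_0$ to $a$. Applying Step 2 at $a$ proves (3.20). $\square$

## 4 Convergence analysis

### 4.1 Global convergence

**Theorem 4.1.** *Suppose that Assumption A holds, $K$ is geometric with parameter $p\in(0,1]$, $r\in(-1,1)$, and $\tau\ge\bar\tau$, where $\bar\tau$ is defined by (3.3). Then the sequence $v^k=(y^k,\lambda^k)$ generated by (3.1) converges almost surely to a random point of $\mathcal V^*$. Moreover,*
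$$\sup_k\mathbb E\|v^k\|^2<\infty,\qquad\sum_k\mathbb E\|Ax^{k+1}+By^k-b\|^2<\infty.\tag{4.1}$$

*Proof.* The method depends on $\tau$ and $\rho$ only through their product, and the bound on $\rho$ in (1.3) is strict. We may therefore assume $\bar\tau<\tau<1$. Normalize as in (2.2). By Theorem 3.6, $V_j$ is a nonnegative supermartingale and
$$\sum_{j\ge1}\mathbb E\big[\theta_1(x_j)+\theta_2(y_j)+\|u_j\|^2+\|d_j\|^2\big]<\infty.\tag{4.2}$$
For $k\ge1$, $N_k+1$ is a stopping time of $(\mathcal F_j)$. Optional stopping and (3.20) give
$$\sup_{k\ge1}\mathbb E\big[\|y_{N_k+1}\|^2+\|z_{N_k+1}\|^2\big]<\infty.\tag{4.3}$$
By (4.2), the step from $N_k$ to $N_k+1$ has uniformly bounded second moment. Thus (4.1) follows from Lemma 3.1.

Lemma 3.2 gives $\mathbb E_jW_{j+1}\le W_j+q\,\mathbb E_j\|\Delta_{j+1}\|^2$. By (4.2) and Lemma 2.1, $W_j$ converges almost surely. Put $\lambda_j=-z_j-By_j$. By (3.8), $\sqrt{W_j}$ is the distance from $(y_j,\lambda_j)$ to the chosen point of $\mathcal V^*$, in a norm that does not depend on that point. As in [3], we apply this to a countable dense subset of $\mathcal V^*$ and use the triangle inequality. We conclude that, almost surely, the distance from $(y_j,\lambda_j)$ to each point of $\mathcal V^*$ converges. By (4.2), also $u_j\to0$ and $d_j\to0$ almost surely.

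Fix an outcome with these properties. The sequence $(y_j,\lambda_j)$ is bounded, so it has a cluster point $(y^\infty,\lambda^\infty)$. Let $x^\infty=x(By^\infty-\lambda^\infty)$. The map $n$ is continuous by (2.3), so $u_j\to0$ gives $Ax^\infty+By^\infty=0$. The optimality condition of $x^\infty$ is then the first line of (2.1). Along the subsequence, $s_j=B^T\lambda_j-D_0d_j\to B^T\lambda^\infty$, and passing to the limit in the subgradient inequality gives the second line of (2.1).

Hence $(y^\infty,\lambda^\infty)\in\mathcal V^*$. The distance to this point converges, and it tends to zero along a subsequence. So the whole sequence converges, and Lemma 3.1 completes the proof. $\square$

### 4.2 Convergence rate

We measure accuracy at the averages of the outer iterates,
$$\bar x_t=\frac1t\sum_{k=1}^tx^{k+1},\qquad\bar y_t=\frac1t\sum_{k=1}^ty^k.$$

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, for every saddle point $w^*$ there is a constant $C_*$ such that, for all $t\ge1$,*
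$$0\le\mathbb E\big[\mathcal L(\bar x_t,\bar y_t,\lambda^*)-\mathcal L(w^*)\big]\le\frac{C_*}{2t},\qquad\mathbb E\|A\bar x_t+B\bar y_t-b\|^2\le\frac{4C_*}{(1+r)\beta t^2}.\tag{4.4}$$
*In particular, the expected absolute objective error is $O(1/t)$. If $\tau\ge1$, one can take*
$$C_*=\|v^0-v^*\|_{H_p}^2,\qquad H_p=\begin{pmatrix}pD_0+\frac{\beta}{1+r}B^TB&-\frac r{1+r}B^T\\[2pt]-\frac r{1+r}B&\frac1{(1+r)\beta}I\end{pmatrix}.\tag{4.5}$$

*Proof.* Normalize as in (2.2). By convexity, Lemma 3.1 and the independence of $\xi_j$ from $\mathcal F_j$,
$$t\,\mathbb E[\theta_1(\bar x_t)+\theta_2(\bar y_t)]\le\sum_{j\ge1}\mathbb E\big[\xi_j(\theta_1(x_j)+\theta_2(y_j))\big]=p\sum_{j\ge1}\mathbb E[\theta_1(x_j)+\theta_2(y_j)].$$
By (3.5),
$$\alpha t(A\bar x_t+B\bar y_t)=z_{N_t+1}-z_1.$$
So (4.4) follows from (4.2) and (4.3). In the original variables, the objective error differs from the Lagrangian gap by $(\lambda^*)^T(A\bar x_t+B\bar y_t-b)$, which proves the statement about it.

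If $\tau\ge1$, then $D_0\succ0$ and $U_j$ is itself a nonnegative supermartingale by Lemma 3.2. Hence
$$2\sum_{j\ge1}\mathbb E[\theta_1(x_j)+\theta_2(y_j)]\le U_1,\qquad\mathbb E\|z_{N_t+1}\|^2\le aU_1,\qquad\|z_1\|^2\le aU_1.$$
Thus (4.4) holds for every $C_*\ge pU_1$. Finally, $\xi_0=1$ and (3.6) give
$$pU_1=\tfrac1\alpha\|z_1\|^2+p\|y_0\|_{D_0}^2\le\tfrac1\alpha\|z_0\|^2+2(By_0)^T(z_0+By_0)+p\|y_0\|_{D_0}^2.$$
Substituting $z_0=-\lambda^0-By^0$ gives (4.5). $\square$

Running $t$ iterations requires $t$ solutions of the $x$-subproblem and, on average, $t/p$ proximal gradient steps. In (4.5), the price of linearization is the term $p\|y^0-y^*\|^2_{D_0}$. It is inversely proportional to the mean length of the inner loop, so the bound approaches the one for the exact method (1.2) as $p\to0$.

## 5 Optimality of τ

We use the scalar linear program from [10, 11]:
$$\min\{0\cdot x+0\cdot y\mid0\cdot x+y=0,\ x\in\{0\},\ y\in\mathbb R\}.\tag{5.1}$$

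**Theorem 5.1.** *Let $K$ be geometric with parameter $p\in(0,1]$, let $r\in(-1,1)$, and let $0<\tau<\tau^*(p,r)$. Apply (3.1) to (5.1) with $\beta=1$, $\rho\in(1,\tau^*/\tau)$, $y^0=0$ and $\lambda^0\ne0$. Then $\sum_{k=1}^t\mathbb E|y^k|^2$ grows at least exponentially in $t$. In particular, both assertions in (4.1) fail.*

*Proof.* In this proof let $\varrho=\tau\rho$ and $q=1-\varrho>q^*$, so that $D_0=-q$. For $j\ge1$, the recursion (3.5) gives
$$u_j=y_j,\qquad z_j=qd_j-y_j,\qquad\varrho d_{j+1}=-qd_j-\alpha\xi_jy_j.\tag{5.2}$$
We have $U_j=z_j^2/a-qy_{j-1}^2$. Put $T_j=\varrho^2d_j^2-qa\,y_{j-1}^2$. Using $2d_jy_j=y_j^2-y_{j-1}^2+d_j^2$, we obtain the identities
$$\mathbb E_jU_{j+1}-U_j=qd_j^2-\omega y_j^2,\qquad\mathbb E_jT_{j+1}-T_j=-(1-2q-qa)d_j^2+a\alpha y_j^2.$$
Let $\kappa=\omega/(a\alpha)$ and $V_j=U_j+\kappa T_j$. By (3.2),
$$\mathbb E_jV_{j+1}-V_j=\kappa(q/q^*-1)\,d_j^2.\tag{5.3}$$
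Since $y_0=0$ and $z_1=-\lambda^0\ne0$, we have $V_1>0$.

The variable $V_j$ is a fixed quadratic form in $(y_j,d_j)$. The last equation in (5.2) bounds $\mathbb Ey_j^2$ by a multiple of $\mathbb E[d_j^2+d_{j+1}^2]$, and hence bounds $\mathbb EV_j$ in the same way. So (5.3) gives $\mathbb EV_{j+2}\ge(1+c)\mathbb EV_j$ for some $c>0$. It follows that $\mathbb E[y_j^2+y_{j-1}^2]$ grows exponentially. Since $N_t\ge t$,
$$\sum_{k=1}^t\mathbb E|y^k|^2\ge\sum_{j=1}^t\mathbb E[\xi_jy_j^2]=p\sum_{j=1}^t\mathbb Ey_j^2.\qquad\square$$

Thus, for $r\in[0,1)$, property (4.1) holds for all problems satisfying Assumption A, all starting points and all admissible $\beta,\rho$ if and only if $\tau\ge\tau^*(p,r)$. For the classical relaxation $r=0$, this reads $\tau\ge(1+2p)/(2+2p)$. For $r<0$, (3.4) shows that the optimal bound lies in $[\tau^*,\tau^*+1/80)$.

## 6 Necessity of the geometric law

We now allow an arbitrary law on $\{1,2,\dots\}$. The notation of Section 3.2 is not used in this section, and subscripts on vectors denote coordinates.

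**Theorem 6.1.** *Suppose that $K$ is not geometric. Let $\beta,\tau,\rho>0$ and $r\in(-1,1)$ be arbitrary. There are a starting point and an instance of (1.1) with $n_1=n_2=2$ and $m=3$ such that:*

1. *the instance is a convex quadratic program with a unique saddle point;*
2. *$A$ and $B$ have full column rank, and $\beta\|B^TB\|<\rho$;*
3. *the sequence generated by (3.1) satisfies $\liminf_{k\to\infty}\frac1k\log\|v^k\|>0$ almost surely.*

The idea is as follows. When the iterates move slowly, the inner loop acts on average like a proximal term. Unless $K$ is geometric, the size of this term depends on which constraints are active. We build a slow primal-dual oscillation that switches a constraint on and off, and that gains energy from the switching in every revolution.

### 6.1 The example

Let $G(t)=\mathbb E\,t^K$, and define
$$\psi(h)=\frac{h\,G(1-h)}{1-G(1-h)},\qquad0<h<2.$$
This function is analytic, is positive on $(0,1)$, and satisfies $\psi(1)=0$.

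**Lemma 6.2.** *If $\psi$ is affine on a nonempty open interval, then $K$ is geometric.*

*Proof.* By analyticity, $\psi(h)=p(1-h)$ on $(0,2)$ for some $p>0$. Solving for $G$ gives $G(t)=pt/(1-(1-p)t)$ on $[0,1)$, and $p=G'(0)\le1$. $\square$

By scaling the constraint and the variable $y$, it suffices to treat the case $\beta=\tau\rho=1$ and to construct examples with arbitrarily small $\|B\|$. As before, $\alpha=1+r$.

By Lemma 6.2 there is an arbitrarily small $h\in(0,\frac12)$ with $\psi''(h)\ne0$. Fix it, and choose $\delta\in(0,h)$ so small that
$$(1-h+\delta)(1+2\delta/h)<1\tag{6.1}$$
and that the positive numbers
$$M_+=\frac h\alpha+\psi(h),\qquad M_-=\frac h\alpha+\frac{\psi(h+\delta)+\psi(h-\delta)}2$$
are different. Put
$$Q=\begin{pmatrix}h&\delta\\\delta&h\end{pmatrix},\qquad J=I-Q,\qquad\sigma=\sqrt{h-\delta^2/h}<1,\qquad\mathbf i=\begin{pmatrix}1\\0\end{pmatrix}.$$
Then $\|J\|=1-h+\delta$ and $M_-=h/\alpha+\mathbf i^T\psi(Q)\mathbf i$.

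For parameters $0<|\nu|<1$ and $0<\varepsilon<1$, to be fixed later in this order, consider (1.1) with
$$\begin{gathered}
\theta_1(x)=\tfrac12x_2^2,\quad\theta_2=0,\quad\mathcal X=\mathbb R^2,\quad\mathcal Y=\{y\mid y_2\ge0,\ y_2\ge\varepsilon^2\nu y_1\},\quad b=0,\\
A=-\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt h&\delta/\sqrt h\\0&\sigma\\\varepsilon^3&\varepsilon^2\end{pmatrix}.
\end{gathered}\tag{6.2}$$
Note that $\|B^TB\|\le2h+2\varepsilon^4$.

The origin is a saddle point, and it is the only one. Indeed, an optimal point has $x_2=\sigma y_2=0$, and the constraints then force $y=0$ and $x=0$. The first line of (2.1) gives $\lambda_1=\lambda_2=0$. The second gives $\lambda_3(\varepsilon y_1+y_2)\le0$ on $\mathcal Y$, and testing it at $(0,1)$ and $(-1,\varepsilon^2)$ gives $\lambda_3=0$.

We start from $y^0=0$ and $\lambda^0=(0,0,-1)$. The identities of Lemma 3.1 hold for any law of $K$. For (6.2), the vector $u$ in (3.5) is
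$$u=\big(-z_1-(By)_1,\ -z_2/2,\ (By)_3\big).$$
Hence $z_2$ stays zero, and during the $k$-th inner loop we can write $z=(-\sqrt h\,c^k,0,\zeta^k)$, with $(c^0,\zeta^0)=(0,1)$. This loop makes $K_k$ projected gradient steps of unit length, from $y^k$, for the function
$$\tfrac12\|y-c^k\mathbf i\|_Q^2+\tfrac12(\zeta^k+\varepsilon^3y_1+\varepsilon^2y_2)^2\quad\text{on }\mathcal Y.\tag{6.3}$$
It is followed by the update
$$c^{k+1}=c^k+\frac\alpha h\,\mathbf i^TQ(y^{k+1}-c^k\mathbf i),\qquad\zeta^{k+1}=\zeta^k+\alpha\big(\varepsilon^3y_1^{k+1}+\varepsilon^2y_2^{k+1}\big).\tag{6.4}$$
Thus $(y^k,c^k,\zeta^k)$ is a Markov chain whose transitions are positively homogeneous.

### 6.2 The slow dynamics

For a pair $(c,\zeta)$, define
$$R=\sqrt{c^2+\zeta^2},\qquad\Gamma=\zeta+\sigma^2(\nu c)_+,$$
and define an approximate minimizer $y^\circ=y^\circ(c,\zeta)$ of (6.3) by
$$y_2^\circ=\varepsilon^2\big((\nu c)_++\Gamma_-/\sigma^2\big),\qquad y_1^\circ=c-(\delta/h)\,y_2^\circ.$$
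Roughly speaking, the constraint $y\in\mathcal Y$ is active when $\Gamma>0$ and inactive when $\Gamma<0$. The constants in $O(\cdot)$ below may depend on $h,\delta,\alpha$ and the law of $K$. They do not depend on $\varepsilon$, $\nu$, the state or the realized values of $K$.

**Lemma 6.3.** *Let $e=y-y^\circ$ satisfy $\|e\|\le\varepsilon^2R$. Let $y'$ be the result of one inner step from $y$, and let $e'=y'-y^\circ$. Then*
$$\begin{aligned}
e_1'&=(Je)_1-\varepsilon^3\zeta+O(\varepsilon^4R),\\
e_2'&=\max\{(Je)_2-\varepsilon^2\Gamma_+,\ -\varepsilon^2\Gamma_-/\sigma^2\}+O(\varepsilon^4R).
\end{aligned}\tag{6.5}$$
*In particular, $\|e'\|\le\|J\|\|e\|+C_1\varepsilon^3R$ for a constant $C_1$.*

*Proof.* We have $Q(y^\circ-c\mathbf i)=(0,\sigma^2y_2^\circ)$, $\sigma^2y_2^\circ+\varepsilon^2\zeta=\varepsilon^2\Gamma_+$ and $\varepsilon^3y_1+\varepsilon^2y_2=O(\varepsilon^3R)$. So the gradient step leads to
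$$\hat y=y^\circ+Je-(\varepsilon^3\zeta,\ \varepsilon^2\Gamma_+)+O(\varepsilon^5R).$$
This point is within $O(\varepsilon^2R)$ of $(c,\varepsilon^2(\nu c)_+)\in\mathcal Y$. Its projection $y'$ therefore satisfies $\|y'-\hat y\|=O(\varepsilon^2R)$.

The vector $\hat y-y'$ is a nonnegative combination of $(0,-1)$ and $(\varepsilon^2\nu,-1)$. Hence $|y_1'-\hat y_1|\le\varepsilon^2|y'_2-\hat y_2|=O(\varepsilon^4R)$. Minimizing the distance to $\hat y$ over the second coordinate gives
$$y_2'=\max\{\hat y_2,\varepsilon^2(\nu y_1')_+\}=\max\{\hat y_2,\varepsilon^2(\nu c)_+\}+O(\varepsilon^4R).$$
This proves (6.5). Since $\Gamma_+\Gamma_-=0$, the maximum in (6.5) has modulus at most $|(Je)_2|$, which gives the last assertion. $\square$

Write $R_k,\Gamma_k$ for the values at $(c^k,\zeta^k)$, and let $e^k=y^k-y^\circ(c^k,\zeta^k)$. By (6.1), we can fix $L_0\ge1$ with
$$(1+2\delta/h)(\|J\|L_0+C_1)\le L_0-1.\tag{6.6}$$
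We call a state *admissible* if $R_k>0$ and $\|e^k\|\le L_0\varepsilon^3R_k$. Our starting state is admissible, since $e^0=0$. In this section, $\mathbb E_k$ denotes expectation conditional on $K_0,\dots,K_{k-1}$.

**Lemma 6.4.** *There are $L,\varepsilon_0>0$, independent of $\nu$, with the following properties for $\varepsilon<\varepsilon_0$. Along every trajectory that starts from an admissible state, all states are admissible and*
$$|c^{k+1}-c^k|+|\zeta^{k+1}-\zeta^k|\le L\varepsilon^3R_k,\qquad\zeta^{k+1}-\zeta^k=\alpha\varepsilon^3c^k+O(\varepsilon^4R_k).\tag{6.7}$$
*Put $l_+=\psi(h)\mathbf i$ and $l_-=\psi(Q)\mathbf i$. If, for one choice of sign, $\pm\Gamma_i\ge L_0\varepsilon R_i$ holds for $i=k-1$ and $i=k$, then*
$$\mathbb E_k\big[M_\pm(c^{k+1}-c^k)+l_\pm^T(e^{k+1}-e^k)\big]=-\varepsilon^3\zeta^k+O(\varepsilon^4R_k).\tag{6.8}$$

*Proof.* Let $\varepsilon<1/L_0$ and suppose the $k$-th state is admissible. By Lemma 6.3 and (6.6), all errors in the $k$-th inner loop have norm at most $L_0\varepsilon^3R_k$. The last one, $\bar e=y^{k+1}-y^\circ(c^k,\zeta^k)$, has norm at most $(\|J\|L_0+C_1)\varepsilon^3R_k$. By (6.4),
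$$c^{k+1}-c^k=(\alpha/h)\,\mathbf i^TQ\bar e,\tag{6.9}$$
and (6.7) follows. Since $y^\circ-c\mathbf i$ is $O(\varepsilon^2)$-Lipschitz in $(c,\zeta)$,
$$e^{k+1}=\bar e-(c^{k+1}-c^k)\mathbf i+O(\varepsilon^5R_k)=\begin{pmatrix}1-\alpha&-\alpha\delta/h\\0&1\end{pmatrix}\bar e+O(\varepsilon^5R_k).\tag{6.10}$$
The matrix has norm at most $1+2\delta/h$, and $R_{k+1}=(1+O(\varepsilon^3))R_k$. By (6.6), the next state is admissible for small $\varepsilon$.

Suppose $\Gamma_k\le-L_0\varepsilon R_k$. Then the maximum in (6.5) equals $(Je)_2$ throughout the loop. Since $\|J\|<1$, we get, uniformly in $K_k$,
$$\bar e=J^{K_k}e^k-\varepsilon^3\zeta^k(I-J^{K_k})Q^{-1}\mathbf i+O(\varepsilon^4R_k).$$
Take the conditional expectation and multiply by $Q(I-G(J))^{-1}=Q+\psi(Q)$. This gives
$$Q\,\mathbb E_k\bar e+\psi(Q)(\mathbb E_k\bar e-e^k)=-\varepsilon^3\zeta^k\mathbf i+O(\varepsilon^4R_k).$$
By (6.9) and (6.10), the first coordinate of this equation is (6.8) with the minus sign.

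Suppose instead that $\Gamma_i\ge L_0\varepsilon R_i$ for $i=k-1,k$. Then the maximum in (6.5) is zero throughout both loops. By (6.10), the second coordinate of $e^k$ is $O(\varepsilon^4R_k)$, and the same holds for every error in the $k$-th loop. The first line of (6.5) becomes
$$e_1'=(1-h)e_1-\varepsilon^3\zeta^k+O(\varepsilon^4R_k).$$
The preceding computation, with the scalar $h$ in place of $Q$, gives (6.8) with the plus sign. $\square$

On the time scale $s=k\varepsilon^3$, Lemma 6.4 leads to an oscillator whose mass switches between $M_+$ and $M_-$. We now fix $\nu$ so that
$$0<|\nu|<\min\{1,\alpha/(2L)\},\qquad\operatorname{sign}\nu=\operatorname{sign}(M_--M_+).\tag{6.11}$$

**Lemma 6.5.** *There are $S>0$ and $\Lambda>1$ with the following property. Let $(c,\zeta):[0,S]\to\mathbb R^2\setminus\{0\}$ be a Lipschitz curve that satisfies, almost everywhere,*
$$|\dot c|\le LR,\qquad\dot\zeta=\alpha c,\qquad M_\pm\dot c=-\zeta\ \text{ where }\pm\Gamma>0.\tag{6.12}$$
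*Then $R(S)=\Lambda R(0)$.*

*Proof.* Away from the origin, the set $\Gamma=0$ consists of the two rays
$$\{\zeta=0,\ \nu c<0\}\qquad\text{and}\qquad\{\zeta=-\sigma^2\nu c,\ \nu c>0\}.$$
Near these rays $R<2|c|$, so $|\dot\Gamma-\alpha c|\le|\nu|LR<\alpha|c|$. Hence the curve crosses each ray at an isolated time, in the counterclockwise direction. In the sector $\pm\Gamma>0$, it moves counterclockwise along a level set of
$$E_\pm=\alpha M_\pm c^2+\zeta^2.$$
By homogeneity, a full revolution takes a time $S$ and multiplies $R$ by a factor $\Lambda$, and neither depends on the initial point.

If $\nu>0$, the curve enters the sector $\Gamma<0$ through the first ray and leaves it through the second. Comparing $E_+$ and $E_-$ on the two rays gives
$$\Lambda^2=\frac{M_-}{M_+}\cdot\frac{\alpha M_++\sigma^4\nu^2}{\alpha M_-+\sigma^4\nu^2}=\frac{\alpha+\sigma^4\nu^2/M_+}{\alpha+\sigma^4\nu^2/M_-}.$$
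If $\nu<0$, the rays exchange roles and $\Lambda^2$ is the reciprocal of this number. In both cases (6.11) gives $\Lambda>1$. $\square$

### 6.3 Proof of Theorem 6.1

We transfer Lemma 6.5 to the iteration by the ODE method of stochastic approximation [12]. Let $N=\lceil S/\varepsilon^3\rceil$. By (6.7), there is $C_2$ such that, for all small $\varepsilon$ and all admissible initial states,
$$|\log(R_k/R_0)|\le C_2,\qquad0\le k\le N.\tag{6.13}$$
We claim that, for all sufficiently small $\varepsilon$,
$$\mathbb E\log(R_N/R_0)\ge\tfrac12\log\Lambda\quad\text{for every admissible initial state.}\tag{6.14}$$

Suppose not. Then there are numbers $\varepsilon_i\to0$, with $\sum_i\varepsilon_i^3<\infty$, and corresponding admissible initial states that violate (6.14). By homogeneity we may take $R_0=1$. We run all these trajectories with the same sequence $K_0,K_1,\dots$.

For each $i$, consider the vector martingale with increments $(c^{k+1},e^{k+1})-\mathbb E_k(c^{k+1},e^{k+1})$, $0\le k<N$. It has $O(\varepsilon_i^{-3})$ increments, each of size $O(\varepsilon_i^3)$. By Doob's inequality, its maximal norm has second moment $O(\varepsilon_i^3)$. Hence this maximal norm tends to zero almost surely as $i\to\infty$. Fix an outcome for which it does.

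Interpolate $(c^k,\zeta^k)$ linearly between the times $k\varepsilon_i^3$. By (6.7) and (6.13), the resulting curves on $[0,S]$ are uniformly Lipschitz and lie in a fixed annulus. Every subsequence therefore has a uniformly convergent subsequence. By (6.7), its limit satisfies the first two conditions in (6.12).

Let $[s_1,s_2]\subset(0,S)$ be an interval on which $\pm\Gamma>0$ along the limit curve. For large $i$, (6.8) holds for all $k$ with $k\varepsilon_i^3\in[s_1,s_2]$. We sum it over these $k$. Removing the conditional expectations changes the sum by a martingale term, which tends to zero. The terms in $e^k$ then telescope to $O(\varepsilon_i^3)$, and the remainders add up to $O(\varepsilon_i)$. In the limit,
$$M_\pm\big(c(s_2)-c(s_1)\big)=-\int_{s_1}^{s_2}\zeta(s)\,ds.$$
Thus every limit curve satisfies (6.12). By Lemma 6.5, $R_N\to\Lambda$ almost surely. By (6.13) and bounded convergence, $\mathbb E\log R_N\to\log\Lambda$. This contradiction proves (6.14).

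Now fix $\varepsilon$ so small that (6.14) holds and $\varepsilon^4\le h$. Then $\|B^TB\|\le4h$, which is as small as we wish. By the Markov property, the variables $\log(R_{(i+1)N}/R_{iN})$ are uniformly bounded and have conditional means at least $\frac12\log\Lambda$. The strong law for bounded martingale differences and (6.13) give
$$\liminf_{k\to\infty}\frac{\log R_k}k\ge\frac{\log\Lambda}{2N}>0\quad\text{almost surely}.$$
Finally, $(-\sqrt h\,c^k,0,\zeta^k)=-\lambda^{k+1}-By^{k+1}$, so $R_k=O(\|v^{k+1}\|)$. This proves the theorem. $\square$

Tying $\rho$ to $\|B^TB\|$ does not avoid the example. One may add a variable $y_3$ with a separate constraint $b_0y_3=0$, and start it and its multiplier at zero. They remain zero, and a suitable $b_0$ gives $\beta\|B^TB\|$ any value in $(0,\rho)$ prescribed in advance.

Theorems 4.1 and 6.1 together give the classification.

**Corollary 6.6.** *For a law of $K$ on the positive integers, the following statements are equivalent.*

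1. *There are $\beta>0$, $r\in(-1,1)$ and $\tau>0$ such that the sequence $(y^k,\lambda^k)$ generated by (3.1) converges almost surely for every problem satisfying Assumption A, every $\rho>\beta\|B^TB\|$ and every starting point.*
2. *The law is geometric.*

## 7 Conclusions

We classified the laws of independent, identically distributed inner step counts for which the warm-started generalized ADMM can be guaranteed to converge. They are exactly the geometric laws. Stopping the inner loop by a coin flip thus gives a convergent method with any desired mean number of inner steps, without an error test or strong convexity. For $r\in[0,1)$, its optimal proximal parameter in the mean-square sense is (1.4), which reduces to the bound of [11] at $p=1$.

Two questions about the threshold remain open. For $r<0$ and $p<1$, our upper and lower bounds differ by less than $1/80$ but do not coincide. Also, Theorem 5.1 concerns second moments, so for $p<1$ it does not exclude almost sure convergence somewhat below $\tau^*$.
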